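# A Short Proof of the Convex Relaxation Theorem for Sampled-Data Wasserstein Distributionally Robust Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsieh (2026) showed that the best worst-case expected utility of a sampled-data multiplicative system over a Wasserstein ball is bounded below by the value of an explicit convex program. We give an elementary proof for every Wasserstein order, every radius, and every compact disturbance support. A one-variable maximization rewrites each constraint as a family of inequalities indexed by two points $x$ and $y$. Each inequality defines a convex set, so the program is convex. Setting $y=x$ and taking expectations gives the lower bound. The proof uses no duality theorem, disintegration, biconjugation, or minimax interchange.

## 1. Introduction

This note concerns a controller that holds its input fixed over a sampling period and maximizes the expected utility of the resulting growth factor. The disturbance law is known only to lie in a Wasserstein ball. The main theorem of Hsieh [3, Theorem 3.1] bounds the value of this problem from below by a convex program, and the statistical and long-run guarantees of [3] rest on that bound. Our aim is to prove the theorem directly from the definitions.

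### 1.1. Motivation and Literature Review

*The Existing Proof.* The argument in [3] transforms the worst-case expectation into the program in stages:

1. It disintegrates a coupling into one conditional law per sample.
2. It invokes strong duality for a problem over measures, treating radius zero separately.
3. It reduces infima over measures to infima over points.
4. It expands the transport cost by the Fenchel–Moreau theorem.
5. It exchanges an infimum and a supremum inside each constraint.
6. It turns the inner maximization variables into decision variables.
7. It proves convexity by a separate argument with perspective functions.

*Related Derivations.* The closest earlier work is that of Mohajerin Esfahani and Kuhn [5, Theorem 4.2 and Corollary 4.3], who use this scheme for order one. Their one-sided bound needs only weak duality, but it still passes through conditional laws and the constraint-level interchange. Zhen, Kuhn, and Wiesemann [8] treat general orders by convex duality. Zhang, Yang, and Gao [7] give a short proof of Wasserstein strong duality, which can replace steps 1–3 but leaves steps 4–7. The later work of Hsieh and Gan [4, Lemma 3.1] again starts from the duality argument of [5].

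*Classical Ingredients.* Our tools are standard. The conjugate of a power of a norm is well known and is used in [3, 8]. Duplicating a variable and pricing the difference is the usual device behind Fenchel duality [6, Section 31]. Integrating a pointwise inequality against a coupling is the easy direction of transport duality; see [1, 2]. We carry out each of these steps in full. The simplification comes from a form of the constraints in which both assertions of the theorem can be read off.

### 1.2. Contributions

*A Direct Proof:* We prove the relaxation theorem (Theorem 3.1) with one scalar maximization, one substitution, and one expectation. Neither smoothness nor concavity in the disturbance is needed.

*The Accompanying Guarantees:* The same form of the constraints gives short proofs of the existence of an optimizer for positive radius and of the gap bound for convex supports. Two examples show that these qualifications cannot be dropped. We also recover the probabilistic and long-run guarantees. The proof of Theorem 3.1 uses none of this material.

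Section 2 fixes the model, Section 3 contains the proofs, Section 4 gives the examples, and Section 5 concludes.

## 2. Preliminaries and Problem Formulation

### 2.1. Notation

Let $\|\cdot\|$ be any norm on $\mathbb R^d$, with dual norm $\|z\|_*=\max_{\|v\|=1}z^\top v$. Fix $p\in[1,\infty)$, and put $q=p/(p-1)$ when $p>1$. The sampling period $n$ belongs to a finite set $\mathcal N$ of positive integers. The data below may depend on $n$, but we omit that index.

### 2.2. Dynamics and Performance Criterion

The state obeys $V_{k+1}=V_k\,\Phi(u_k,\mathcal X_k)$ with $V_0>0$. Here $u_k\in\mathcal U\subset\mathbb R^m$ is the control, $\mathcal X_k\in\mathfrak X\subset\mathbb R^d$ is the disturbance over the $k$th period, and $\Phi>0$ is the growth factor. Given a concave nondecreasing utility $U:(0,\infty)\to\mathbb R$ and a margin $\eta>0$, the stage reward and the set of viable controls are
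$$
r(u,x):=U(\Phi(u,x)),\qquad
\mathcal U_{\rm v}:=\{u\in\mathcal U:\ \Phi(u,x)\ge\eta\ \text{ for all }x\in\mathfrak X\}.
$$

### 2.3. Standing Assumptions

We keep only the following part of [3, Assumption 2.2].

**Assumption 2.1.**

- (A1) The sets $\mathcal U$ and $\mathfrak X$ are nonempty and compact, and $\mathcal U$ is convex.
- (A2) The reward $r$ is continuous on $\mathcal U\times\mathfrak X$ and concave in $u$.

As in [3, Section 2.6 and Remark 2.13], the set $\mathcal U_{\rm v}$ is taken to be convex.

**Remark 2.2 (Convexity of the Viable Set).** This last property is automatic unless $U$ is constant on $[\eta,\infty)$, in which case all viable controls earn the same reward. Indeed, if $U$ is not constant there, concavity gives $U(t)<U(\eta)$ for $t<\eta$. Hence $\mathcal U_{\rm v}=\bigcap_{x\in\mathfrak X}\{u\in\mathcal U: r(u,x)\ge U(\eta)\}$, which is closed and convex. The lower bound in Theorem 3.1 does not use this property.

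### 2.4. Wasserstein Ambiguity Set and Control Formulation

Let $\hat x_1,\dots,\hat x_N\in\mathfrak X$ be the samples, with repetitions allowed, and let $\widehat{\mathbb F}=\frac1N\sum_j\delta_{\hat x_j}$. For a probability law $\mathbb F$ on $\mathfrak X$, define
$$
W_p(\mathbb F,\widehat{\mathbb F})^p:=\inf\ \mathbb E\|\mathcal X-\mathcal X'\|^p,
$$
where the infimum runs over all couplings of $\mathcal X\sim\mathbb F$ and $\mathcal X'\sim\widehat{\mathbb F}$. For $\varepsilon\ge0$, let $\mathcal B_\varepsilon$ be the set of laws on $\mathfrak X$ with $W_p(\mathbb F,\widehat{\mathbb F})\le\varepsilon$. The robust control problem at period $n$ has value
$$
J^*(n):=\sup_{u\in\mathcal U_{\rm v}}\ \inf_{\mathbb F\in\mathcal B_\varepsilon}\ \frac1n\,\mathbb E^{\mathbb F}[r(u,\mathcal X)].
$$

## 3. Theoretical Results

### 3.1. Tractable Formulation

For $z\in\mathbb R^d$ and $\lambda\ge0$, the penalty of [3], including its convention at $\lambda=0$, is
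$$
\Omega_p(z,\lambda):=
\begin{cases}
\frac1q(p\lambda)^{1-q}\|z\|_*^q & \text{if } p>1\text{ and }\lambda>0,\\
0 & \text{if } (p=1\text{ or }\lambda=0)\text{ and }\|z\|_*\le\lambda,\\
+\infty & \text{otherwise.}
\end{cases}
$$

**Theorem 3.1 (Convex Relaxation; Hsieh [3, Theorem 3.1]).** *Let $p\in[1,\infty)$ and $\varepsilon\ge0$. The program*
$$
\begin{aligned}
J^*_{\rm cvx}(n):=\sup_{u,\lambda,s_j,z_j}\ \ &\frac1n\Big(-\lambda\varepsilon^p+\frac1N\sum_{j=1}^N s_j\Big)\\
\text{s.t.}\ \ &\min_{x\in\mathfrak X}\big[r(u,x)+z_j^\top(x-\hat x_j)\big]-\Omega_p(z_j,\lambda)\ge s_j,\quad j=1,\dots,N,\\
&u\in\mathcal U_{\rm v},\quad\lambda\ge0,\quad s_j\in\mathbb R,\quad z_j\in\mathbb R^d,
\end{aligned}
\tag{3.1}
$$
*is convex, and $J^*_{\rm cvx}(n)\le J^*(n)$. More precisely, every feasible point satisfies*
$$
-\lambda\varepsilon^p+\frac1N\sum_{j=1}^N s_j\ \le\ \mathbb E^{\mathbb F}[r(u,\mathcal X)]
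\qquad\text{for all }\mathbb F\in\mathcal B_\varepsilon.
\tag{3.2}
$$

*Proof.* Maximizing first over each sphere $\|v\|=t$ gives
$$
\sup_{v\in\mathbb R^d}\big\{z^\top v-\lambda\|v\|^p\big\}
=\sup_{t\ge0}\big\{t\|z\|_*-\lambda t^p\big\}
=\Omega_p(z,\lambda).
\tag{3.3}
$$
For the second equality, if $p=1$ or $\lambda=0$, the function of $t$ is linear with slope $\|z\|_*-\lambda$. Otherwise it peaks at $t=(\|z\|_*/(p\lambda))^{q-1}$, where it equals $t\|z\|_*/q$.

By (3.3) with $v=y-\hat x_j$, the $j$th constraint of (3.1) says exactly that
$$
\boxed{\ s_j\le r(u,x)+\lambda\|y-\hat x_j\|^p+z_j^\top(x-y)\qquad\text{for all }x\in\mathfrak X,\ y\in\mathbb R^d.\ }
\tag{3.4}
$$

*Convexity.* For fixed $x$ and $y$, the right side of (3.4) is a concave function of $u$ plus a linear function of $(\lambda,z_j)$. The feasible set is therefore an intersection of convex sets, and the objective is linear.

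*Lower bound.* Put $y=x$ in (3.4). The term in $z_j$ vanishes, leaving
$$
s_j\le r(u,x)+\lambda\|x-\hat x_j\|^p\qquad\text{for all }x\in\mathfrak X.
$$
To allow for repeated samples, set $\sigma(a):=\max\{s_j:\hat x_j=a\}$ at each sample point $a$. For any $\mathbb F\in\mathcal B_\varepsilon$ and any coupling of $\mathcal X\sim\mathbb F$ and $\mathcal X'\sim\widehat{\mathbb F}$, it follows that
$$
\frac1N\sum_{j=1}^N s_j\ \le\ \mathbb E[\sigma(\mathcal X')]\ \le\ \mathbb E^{\mathbb F}[r(u,\mathcal X)]+\lambda\,\mathbb E\|\mathcal X-\mathcal X'\|^p.
$$
The infimum of the last term over couplings is at most $\lambda\varepsilon^p$, which proves (3.2). Dividing by $n$, then taking the infimum over $\mathbb F$ and the supremum over feasible points, gives $J^*_{\rm cvx}(n)\le J^*(n)$. ∎

**Remark 3.2 (Comparison with the Earlier Proof).** In the numbering of Section 1.1, one expectation replaces steps 1–3, the substitution $y=x$ replaces steps 4–6, and inspection of (3.4) replaces step 7. The earlier route represents the transport cost as a supremum involving $\Omega_p$. That supremum lands inside the minimum over $x$ and must then be moved out. We instead expand $-\Omega_p$, which is an infimum and simply joins the minimum over $x$.

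The existence of an optimizer is not part of the statement of [3, Theorem 3.1], but it is asserted in the proof there. It can fail when $\varepsilon=0$ (Example 4.1). For positive radius it also follows from (3.4).

**Corollary 3.3 (Existence of an Optimizer).** *If $\varepsilon>0$ and $\mathcal U_{\rm v}$ is nonempty and closed, the supremum in (3.1) is attained.*

*Proof.* The feasible set is closed by (3.4). It is nonempty: take any $u\in\mathcal U_{\rm v}$ with $\lambda=0$, $z_j=0$, and $s_j=\min_x r(u,x)$. Let $\gamma/n$ be the value of this point, and let $M:=\max_{\mathcal U\times\mathfrak X}r$.

Taking $x=y=\hat x_j$ in (3.4) gives $s_j\le M$. Every feasible point of value at least $\gamma/n$ therefore has $\lambda\le(M-\gamma)/\varepsilon^p$ and $s_j\ge N\gamma-(N-1)M$. Taking $x=\hat x_j$ and letting $y-\hat x_j$ range over the unit sphere gives $\|z_j\|_*\le M+\lambda-s_j$. These points thus form a nonempty compact set, on which the objective attains its maximum. ∎

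### 3.2. Minimax Duality Gap Analysis

Fix $u\in\mathcal U_{\rm v}$, $\lambda\ge0$, and $j$. Write $f(x):=r(u,x)$ and $c(y):=\lambda\|y-\hat x_j\|^p$. By (3.3), the gap studied in [3, Proposition 3.5] equals
$$
\Delta_j=\min_{x\in\mathfrak X}\,[f(x)+c(x)]-\sup_{z\in\mathbb R^d}\ \inf_{x\in\mathfrak X,\ y\in\mathbb R^d}\big[f(x)+c(y)+z^\top(x-y)\big].
$$
That proposition is stated for all compact supports. Example 4.2 shows that it can fail for nonconvex ones, so we assume convexity in this subsection only.

**Proposition 3.4 (Gap Bound).** *Let $\mathfrak X$ be convex with diameter $\mathfrak D$. Suppose $f$ is differentiable and $\|\nabla f(x)-\nabla f(x')\|_*\le L\|x-x'\|$ on $\mathfrak X$. Then $0\le\Delta_j\le\frac12L\mathfrak D^2$. If $f$ is affine on $\mathfrak X$, then $\Delta_j=0$.*

*Proof.* The choice $y=x$ gives $\Delta_j\ge0$. Let $a$ minimize $f+c$ on $\mathfrak X$, and put $g:=\nabla f(a)$. For $x\in\mathfrak X$ and $\theta\downarrow0$, convexity of $c$ gives
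$$
0\le(f+c)(a+\theta(x-a))-(f+c)(a)\le\theta\big[g^\top(x-a)+c(x)-c(a)\big]+o(\theta).
$$
Hence $a$ also minimizes the convex function $g^\top x+c(x)$ on $\mathfrak X$.

When a finite convex function on $\mathbb R^d$ is minimized over a convex set at $a$, it has a subgradient $w$ at $a$ with $w^\top(x-a)\ge0$ on that set [6, Theorem 27.4]. Writing $w=g+z$, we obtain, for all $x\in\mathfrak X$ and $y\in\mathbb R^d$,
$$
(g+z)^\top(x-a)\ge0,\qquad c(y)\ge c(a)+z^\top(y-a).
$$
Integrating $\nabla f$ along the segment from $a$ to $x$ gives $f(x)\ge f(a)+g^\top(x-a)-\frac12L\mathfrak D^2$. These three inequalities add up to
$$
f(x)+c(y)+z^\top(x-y)\ge f(a)+c(a)-\tfrac12L\mathfrak D^2,
$$
which is the upper bound. If $f$ is affine on $\mathfrak X$, the term $\frac12L\mathfrak D^2$ can be omitted throughout. ∎

### 3.3. Probabilistic and Long-Run Performance Guarantees

Inequality (3.2) yields [3, Lemma 3.9, Theorem 3.10, and Corollary 3.11]. For each $n\in\mathcal N$, let $\mathbb F_{\rm true}$ be the true disturbance law and let $\mathcal E_n$ be the event $\{\mathbb F_{\rm true}\in\mathcal B_\varepsilon\}$.

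**Corollary 3.5 (Performance Guarantees).**

*(i) If $\mathbb P(\mathcal E_n)\ge1-\beta/|\mathcal N|$ for every $n$, then with probability at least $1-\beta$,*
$$
J^*_{\rm cvx}(n)\le\sup_{u\in\mathcal U_{\rm v}}\frac1n\,\mathbb E^{\mathbb F_{\rm true}}[r(u,\mathcal X)]\qquad\text{for all }n\in\mathcal N.
$$

*(ii) Let $(\mathcal X_k)$ be stationary and ergodic with marginal $\mathbb F_{\rm true}$, and let $u^*$ be the control in an optimal solution of (3.1). Then, almost surely on $\mathcal E_n$,*
$$
\lim_{K\to\infty}\frac1{Kn}\sum_{k=0}^{K-1}r(u^*,\mathcal X_k)\ge J^*_{\rm cvx}(n).
$$
*If $U=\log$ and $u_k\equiv u^*$, the left side equals $\lim_{K\to\infty}\frac1{Kn}\log V_K$.*

*Proof.* On $\mathcal E_n$ we may take $\mathbb F=\mathbb F_{\rm true}$ in (3.2). A union bound then gives (i).

For (ii), Birkhoff's ergodic theorem gives $\frac1K\sum_{k<K}r(u,\mathcal X_k)\to\mathbb E^{\mathbb F_{\rm true}}[r(u,\mathcal X)]$ almost surely, simultaneously for all $u$ in a countable dense subset of $\mathcal U$. Uniform continuity of $r$ extends this to all $u\in\mathcal U$, including the data-dependent $u^*$. Now apply (3.2) to the optimal solution. The last assertion follows from $\log V_K=\log V_0+\sum_{k<K}\log\Phi(u^*,\mathcal X_k)$. ∎

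## 4. Illustrative Examples

These examples explain the hypotheses of Corollary 3.3 and Proposition 3.4. Theorem 3.1 applies to both. In each, take $n=d=N=1$, $\hat x_1=0$, $p=2$, a single control, $\Phi(u,x)=2+x$, $U(t)=t$, and $\eta=1$. Then $\Omega_2(z,\lambda)=z^2/(4\lambda)$ for $\lambda>0$, and all standing assumptions of [3] hold.

**Example 4.1 (Zero Radius).** Let $\mathfrak X=[-1,1]$ and $\varepsilon=0$. Program (3.1) maximizes $2-|1+z|-\Omega_2(z,\lambda)$. Its value is $2$, approached by taking $z=-1$ and $\lambda\to\infty$. The value is not attained, since that would require both $z=-1$ and $z=0$.

**Example 4.2 (Nonconvex Support).** Let $\mathfrak X=\{-1,0\}$ and $\lambda=1$. Then
$$
\min_{x\in\mathfrak X}\,[2+x+x^2]=2,\qquad
\sup_{z\in\mathbb R}\Big[\min\{2,\,1-z\}-\frac{z^2}{4}\Big]=\frac74,
$$
with the supremum attained at $z=-1$. Thus $\Delta_1=\frac14$, although the reward is affine and every $L>0$ is a valid smoothness constant.

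## 5. Conclusion

Written in the form (3.4), the constraints of Hsieh's program are convex by inspection, and their diagonal $y=x$ integrates to the lower bound. This proves the relaxation theorem for all orders, radii, and compact supports without any duality theorem.
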